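# Change Point Localization in High-dimensional Linear Models at the Optimal Rate for the Unknown Noise Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiple change points in sparse high-dimensional linear regression when the noise law is unknown. Existing guarantees measure a jump of size $\kappa$ by $\kappa^2$ at best. We replace $\kappa^2$ by an explicit function $\mathcal H(\kappa)$ of the noise quantiles. For every noise law, one polynomial-time algorithm finds all change points and locates each within $O_p(1/\mathcal H(\kappa))$, provided that $\Delta\mathcal H(\kappa)\gtrsim d_0\log(n\vee p)$, where $\Delta$ is the spacing and $d_0$ the sparsity. For small jumps, $\mathcal H(\kappa)$ is always at least of order $\kappa^2$, and it is of order $\kappa$ for Pareto, exponential and uniform noise. We prove matching lower bounds for each individual law in the Csörgő–Révész class, even when that law is known. Under a further shape condition, a refinement recovers in total variation the normalized likelihood of an oracle who knows the noise density and the coefficients.

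*Keywords:* Change point detection, High dimensions, Heavy tail, Composite quantile regression, Adaptation, Hellinger distance

## 1. Introduction

Regression data collected over time often show both structural breaks and non-Gaussian errors. Robust methods protect against such errors, but the errors can also carry extra information. Pareto noise, for example, has a heavy right tail and a sharp left edge, and the edge reveals very small changes in the coefficients.

We observe independent pairs $Z_i=(X_i,Y_i)\in\mathbb R^p\times\mathbb R$ with
$$Y_i=X_i^\top\beta_i^0+\varepsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$
The $X_i$ are i.i.d. The $\varepsilon_i$ are i.i.d. with unknown law $F$ and are independent of the design. The vectors $\beta_i^0$ are $d_0$-sparse, and $\beta_i^0\ne\beta_{i+1}^0$ exactly for $i\in\{\eta_1<\dots<\eta_M\}$. With $\eta_0=0$ and $\eta_{M+1}=n$, put
$$\kappa_m=\|\beta^0_{\eta_m+1}-\beta^0_{\eta_m}\|_2,\qquad \Delta_m=\min\{\eta_m-\eta_{m-1},\ \eta_{m+1}-\eta_m\},$$
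and let $\kappa$ and $\Delta$ be their minima.

For light-tailed noise, [21] and [23] localize the changes by dynamic programming and by projection. Xu et al. [26] obtain the error $O_p(\kappa_m^{-2})$ and limit laws for a least squares refinement. Quantile losses were used in [16, 17]. Yang, Zhang and Liu [27, Theorem 5] combine composite quantile regression (CQR, [28]) with dynamic programming. They need no noise moments but assume a smooth density, and their result is
$$\Delta\kappa^2\gtrsim Md_0^2\log^{1+\xi}(n\vee p)\quad\Longrightarrow\quad \widehat M=M,\ \ \max_m|\widehat\eta_m-\eta_m|\lesssim \frac{Md_0^2\log(n\vee p)}{\kappa^2}.\tag{1.2}$$
Recently, Cho and Li [5] treated a single change under weak moment conditions, nearly matching their Gaussian rates [4] when the noise has two moments and the design four.

None of these bounds goes below the Gaussian rate $\kappa^{-2}$. Our benchmark is the best performance possible when $F$ is known. The contributions are as follows.

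**(i)** For every $F$, the condition $\Delta_m\mathcal H(\kappa_m)\gtrsim d_0\log(n\vee p)$ yields errors of order $1/\mathcal H(\kappa_m)$ with exponential tails (Theorem 1). Under the assumptions of [27], this removes the factor $Md_0\log^\xi(n\vee p)$ from the condition in (1.2) and gives errors $O_p(\kappa_m^{-2})$. For irregular noise it improves on the Gaussian rate by a power of $\kappa_m$.

**(ii)** For each law in a class containing all log-concave, Student, Pareto and gamma laws, the error bound is optimal. So is the signal condition in the usual sparse regime (Theorem 2).

**(iii)** For these families, a refinement reproduces the oracle's normalized likelihood for $\eta_m$ to any prescribed accuracy, under a signal condition of the same order (Theorem 3).

Section 2 defines $\mathcal H$ and the loss, and Section 3 gives the algorithms. Section 4 states the results and credits the ideas we borrow. Section 5 concludes, and the proofs are in the appendices.

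Throughout, $n\ge3$, $L=\log(n\vee p)$, $P\phi=\int\phi\,dP$ and $\operatorname{sgn}(0)=1$. Positive constants $c,C$ may change between lines. They may depend on the design constants and on $C_\lambda,C_\gamma$ below, and on $\Gamma$ when Assumption 3 is imposed. They do not otherwise depend on $F$.

## 2. Preliminary

Let $F^{-1}$ be the quantile function and $\sigma=F^{-1}(3/4)-F^{-1}(1/4)$. For $k\ge2$, define the *bands*
$$B_k^-=[F^{-1}(2^{-k}),F^{-1}(2^{1-k})],\qquad B_k^+=[F^{-1}(1-2^{1-k}),F^{-1}(1-2^{-k})],$$
with lengths $g_k^\pm$. For $t>0$, let
$$G_\pm(t)=\sum_{k\ge2}2^{-k}\Big(\frac{t}{t\vee g_k^\pm}\Big)^2,\qquad \mathcal Q(t)=\max_x\mathbb P(x\le\varepsilon\le x+t).$$
The *information profile* of $F$ is
$$\mathcal H(t)=\max\{G_-(t),\,G_+(t),\,\mathcal Q(t)^2\}\in(0,1].$$
It is nondecreasing. Covering a long interval by intervals of length $t$ shows that
$$\mathcal H(s)\le(1+s/t)^2\,\mathcal H(t),\qquad \mathcal H(t)\ge\frac{t^2}{4(t+\sigma)^2}.\tag{2.1}$$
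Computing the band lengths gives the following orders as $\kappa\to0$.

| Noise law | $\mathcal H(\kappa)$ | Error in Theorem 1 |
|---|---|---|
| Normal, Laplace, Student, Cauchy | $\kappa^2$ | $\kappa^{-2}$ |
| Gamma with shape $2$ | $\kappa^2\log(1/\kappa)$ | $\kappa^{-2}/\log(1/\kappa)$ |
| Pareto, exponential, uniform | $\kappa$ | $\kappa^{-1}$ |
| Gamma with shape $a<2$ | $\kappa^a$ | $\kappa^{-a}$ |

We split the indices into *folds* $0,1,2$ by their residue modulo 3. A *block of size $N$* is an integer interval $I=(s,s+3N]\subseteq(0,n]$ with $N=2^J\ge4$. An interval is *homogeneous* if $\beta_i^0$ is constant on it.

A *score* is a nondecreasing vector $a\in\mathbb R^N$ with $\sum_ia_i=0$ and $\|a\|_2=1$. Let $r_{(1)}(b)\le\dots\le r_{(N)}(b)$ be the ordered residuals $Y_i-X_i^\top b$ from fold 1 of $I$. Define
$$\widehat\beta_{I,a}\in\arg\min_b\ \mathcal L_a(b)+\lambda\|b\|_1,\qquad \mathcal L_a(b)=\sum_{i=1}^Na_ir_{(i)}(b).\tag{2.2}$$
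The loss is Jaeckel's dispersion [12]. In terms of the check function $\rho_\tau$, it is a weighted CQR loss:
$$\mathcal L_a(b)=\sum_{j<N}(a_{j+1}-a_j)\min_{x}\sum_i\rho_{j/N}(r_{(i)}(b)-x)\ge0.$$
Thus (2.2) is a linear program and has a solution.

A good score depends on $F$ and on the jump, so we use a dictionary. Put $N_k=N2^{-k}$. Let $\mathcal A_N$ consist of the centered and normalized versions of

- the steps $a_i=\mathbb I\{i>j\}$, for $1\le j<N$;
- the vectors
$$a_i=-\sum_{k=2}^J\sqrt{2^k(1+n_k)}\,\min\{1,(2-i/N_k)_+\},\tag{2.3}$$
for integers $n_k\ge0$ with $\sum_kn_k\le J/4$;
- the reflections $(-a_{N+1-i})_i$ of the vectors (2.3).

The number of admissible $(n_k)$ is at most $\sum_{n_2,\dots,n_J\ge0}4^{J/4-\sum_k n_k}\le(4\sqrt2/3)^J\le N$. Hence $|\mathcal A_N|\le3N$.

## 3. Methodology

### 3.1. Rank scanning algorithm

Take disjoint blocks $I_1,I_2$ of size $N$, and let $\widehat P_j$ be the empirical law of fold 2 of $I_j$. For a function $\phi$ of $z=(x,y)$, set
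$$\widehat\Lambda(\phi)=\widehat P_2\phi-\widehat P_1\phi-\tfrac12(\widehat P_1+\widehat P_2)\phi^2,\qquad \widehat c(\phi)=\tfrac12(\widehat P_1+\widehat P_2)\phi.$$
For $b_1,b_2\in\mathbb R^p$, let $\Phi(b_1,b_2)$ be the class of *contrasts*
$$\phi(x,y)=\operatorname{sgn}\{x^\top(b_2-b_1)\}\,\psi(y-x^\top b_1),\qquad \psi:\mathbb R\to[-1,1]\text{ nondecreasing}.$$
The *fitted contrast* $\widehat\phi$ of $(I_1,I_2)$ maximizes $\widehat\Lambda$ over $\bigcup_{a\in\mathcal A_N}\Phi(\widehat\beta_{I_1,a},\widehat\beta_{I_2,a})$. The quantity $1-\widehat\Lambda(\phi)$ is the mean squared error of $\phi$ for the label $-1$ on $I_1$ and $+1$ on $I_2$. Each score therefore requires one isotonic regression.

**Algorithm 1** (Rank scanning algorithm, RSA). *Input:* the data and $\lambda,\gamma>0$.

1. For all adjacent blocks $(t-3N,t]$ and $(t,t+3N]$, flag their union if $N\widehat\Lambda(\widehat\phi)\ge\gamma$.
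2. Select a shortest flagged window and discard all flagged windows that meet it. Repeat until none remains. List the selected windows from left to right as $(s_m,e_m]$, $m\le\widehat M$, and set $e_0=0$, $s_{\widehat M+1}=n$.
3. Let $\widehat\Delta_m=\min\{s_m-e_{m-1},\,s_{m+1}-e_m\}$, and let $\widehat N_m$ be the largest power of two not exceeding $\widehat\Delta_m/5$. Fit the contrast $\widehat\phi_m$ of $(s_m-3\widehat N_m,s_m]$ and $(e_m,e_m+3\widehat N_m]$.
4. Output
$$\widehat\eta_m\in\arg\min_{s_m<t<e_m}\ \sum_{s_m<i\le t,\ 3\mid i}\{\widehat\phi_m(Z_i)-\widehat c(\widehat\phi_m)\}.$$

Here and below, the output is arbitrary if a required block does not exist. RSA solves $O(n^2)$ linear programs and isotonic regressions. It uses no knowledge of $F$, $d_0$, $M$, the jumps or the spacings.

### 3.2. Likelihood refinement algorithm

To learn the likelihood ratio itself, we enlarge the class of contrasts. Call a function on $\mathbb R$ *$K$-monotone* if $\mathbb R$ splits into at most $K$ intervals on each of which it is monotone. Given $b_1,b_2$, let $d(x)$ be the point of $\{j\|b_2-b_1\|_2/K:\ j\in\mathbb Z,\ |j|\le K^2\}$ nearest to $x^\top(b_2-b_1)$. Let $\Phi_K(b_1,b_2)$ consist of the functions $\psi_{d(x)}(y-x^\top b_1)$, where each $\psi_d:\mathbb R\to[-1,1]$ is $K$-monotone. Dynamic programming over isotonic fits maximizes $\widehat\Lambda$ on this class in polynomial time.

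**Algorithm 2** (Likelihood refinement algorithm, LRA). *Input:* the output of RSA, an index $m$, an integer $K$ and $\zeta\in(0,1/2]$.

1. Let $N=\widehat N_m$, and let $t_0$ be the multiple of $N$ nearest to $\widehat\eta_m$.
2. Fit the contrast $\widehat\phi$ of $(t_0-4N,t_0-N]$ and $(t_0+N,t_0+4N]$, with $\Phi_K$ in place of $\Phi$. With $\widehat c=\widehat c(\widehat\phi)$, put $\widetilde\phi=(\widehat\phi-\widehat c)/(1+|\widehat c|+\zeta)$.
3. Output the probability vector
$$\widehat\pi_m(t)\propto\prod_{t_0-N<i\le t}\{1-\widetilde\phi(Z_i)\}\prod_{t<i\le t_0+N}\{1+\widetilde\phi(Z_i)\},\qquad |t-t_0|\le N.$$

## 4. Main results

### 4.1. Basic assumptions and useful lemmas

**Assumption 1** (Sparsity). Each $\beta_i^0$ has at most $d_0$ nonzero entries, where $d_0\ge1$.

**Assumption 2** (Design). There are constants $\mathfrak M,\underline\rho,\bar\rho>0$ such that, for all $j$, $t\in\mathbb R$ and unit vectors $v$,
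$$\mathbb Ee^{tX_{1j}}\le e^{\mathfrak M^2t^2/2},\qquad \mathbb E(X_1^\top v)^2\ge\underline\rho,\qquad \mathbb E|X_1^\top v|^3\le\bar\rho^{3/2}.$$

Both follow from the conditions of [27]. There the third moment bound comes from the eigenvalue bound and the restricted nonlinearity condition (their Assumption 4), which enters their proof through their Lemma 16. We need neither a common support nor bounded coefficients. Assumption 2 and Hölder's inequality give $\mathbb EX=0$ and
$$\mathbb E(X^\top v)^2\le\bar\rho\|v\|_2^2,\qquad \mathbb E|X^\top v|\ge\nu\|v\|_2,\qquad \nu:=\underline\rho^2/\bar\rho^{3/2}.\tag{4.1}$$

The next assumption is **not used in Theorem 1**.

**Assumption 3** (Underlying distribution). $F$ has a density $f$ that is positive and locally absolutely continuous on $\{0<F<1\}$ and zero elsewhere. For some $\Gamma\ge1$:

(i) $F(1-F)|f'|\le\Gamma f^2$ almost everywhere on that set;

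(ii) for every $d$, the function $r\mapsto\Psi(r,d)=\dfrac{f(r-d)-f(r)}{f(r-d)+f(r)}$, with $0/0=0$, is $\Gamma$-monotone.

Part (i) is the Csörgő–Révész condition [8, 14]. Both parts hold for all log-concave laws with one absolute $\Gamma$, and for every Student, Pareto and gamma law. Write $h^2(t)=\int\{\sqrt{f(x)}-\sqrt{f(x-t)}\}^2dx$.

**Lemma 1** (Profile and Hellinger distance). *Under Assumption 3(i), $c\mathcal H(t)\le h^2(t)\le C\mathcal H(t)$ for all $t>0$. Moreover, $\mathcal H(\epsilon t)\le C\epsilon^c\mathcal H(t)$ for $0<\epsilon\le1$ and $0<t\le\Gamma\sigma$.*

From now on, $\lambda=C_\lambda\sqrt L$ with $C_\lambda\ge8\mathfrak M$, and $\gamma=C_\gamma L$ with $C_\gamma$ a sufficiently large absolute constant.

**Lemma 2** (Lasso property). *Let Assumptions 1–2 hold and let $F$ be arbitrary. Suppose that $N\mathcal H(r)\ge Cd_0L$ with $C$ large. Then there is a nonrandom $a\in\mathcal A_N$ such that, for each homogeneous block $I$ of size $N$ with coefficient $\beta$,*
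$$\mathbb P(\|\widehat\beta_{I,a}-\beta\|_2>r)\le6(n\vee p)^{-7}.$$

### 4.2. The consistency and optimality of the RSA

**Theorem 1.** *Let Assumptions 1–2 hold and let $F$ be any law on $\mathbb R$. There are $C_{snr},c>0$, depending only on $C_\lambda,C_\gamma,\underline\rho,\bar\rho$, with the following property. Suppose that*
$$\Delta_m\mathcal H(\kappa_m)\ge C_{snr}\,d_0\log(n\vee p),\qquad m=1,\dots,M.\tag{4.2}$$
*Then there is an event $\mathcal E$ of probability at least $1-14(n\vee p)^{-4}$ on which RSA gives $\widehat M=M$. For all $m\le M$ and $u>0$,*
$$\mathbb P\big(\mathcal E\cap\{|\widehat\eta_m-\eta_m|\ge u\}\big)\le3\exp\{-c\,u\,\mathcal H(\kappa_m)\}.\tag{4.3}$$

In particular, $\max_m\mathcal H(\kappa_m)|\widehat\eta_m-\eta_m|=O_p(\log 2M)$. For Pareto noise of any tail index and $\Delta\asymp n$, condition (4.2) admits jumps of order $d_0L/n$. A condition on $\Delta\kappa^2$ of the same form would need jumps of order $\sqrt{d_0L/n}$.

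For the lower bounds, fix $F$ and take $X_i\sim N(0,I_p)$. Let $\Theta$ be the set of models satisfying Assumption 1, $\Delta_m\ge\Delta$ and $\kappa\le\kappa_m\le2\kappa$ for all $m$. Define
$$\mathcal R(u)=\inf\ \sup_\Theta\ \mathbb P\big(\widehat M\ne M\ \text{ or }\ \max_m|\widehat\eta_m-\eta_m|\ge u\big),$$
where the infimum is over all estimators, including those that use $F$.

**Theorem 2.** *Let $F$ satisfy Assumption 3(i), and let $\Delta\le n/4$ be a positive integer. There are $c,C>0$, depending only on $\Gamma$, such that the following hold whenever $\mathcal H(\kappa)\le c$.*

*(a) $\mathcal R(u)\ge\frac14\exp\{-Cu\mathcal H(\kappa)\}$ for all integers $1\le u\le\Delta$.*

*(b) If $p\ge Cd_0^2$ and $\Delta\mathcal H(\kappa)\le c\,d_0\log(p/d_0^2)$, then $\mathcal R(\Delta/2)\ge1/4$.*

So the exponent in (4.3) has the optimal order for each such law. Condition (4.2) is also optimal up to a constant when $d_0\le p^{1/2-a}$ for a fixed $a>0$ and $\log n=O(\log p)$.

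### 4.3. The oracle property of the LRA

An oracle who knows $f$, the coefficients and the other change points has the normalized likelihood
$$\pi_m^*(t)\propto\prod_{\eta_{m-1}<i\le t}f(Y_i-X_i^\top\beta^0_{\eta_m})\prod_{t<i\le\eta_{m+1}}f(Y_i-X_i^\top\beta^0_{\eta_m+1}),\qquad \eta_{m-1}<t<\eta_{m+1}.$$

**Theorem 3.** *Let Assumptions 1–3 and (4.2) hold. For every $\alpha\in(0,1)$ there are $K,\zeta,C_\alpha$, depending only on $\alpha$, $\Gamma$ and the constants of Theorem 1, with the following property. If $\kappa_m\le\Gamma\sigma$ and $\Delta_m\mathcal H(\kappa_m)\ge C_\alpha d_0\log(n\vee p)$, then*
$$\mathbb P\big(\widehat M=M,\ \|\widehat\pi_m-\pi_m^*\|_{TV}\le\alpha\big)\ge1-\alpha.$$

The vector $\pi_m^*$ is the oracle's posterior under a flat prior, from which the efficient estimators of classical change point theory are computed [10, 22]. On the event above, for every loss with values in $[0,1]$, the Bayes action under $\widehat\pi_m$ has oracle posterior risk within $2\alpha$ of the minimum. The theorem covers fixed and vanishing jumps, and both finite and infinite Fisher information.

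### 4.4. Comparisons with related work

Apply Assumption 3(iii) of [27] along the direction of the $m$-th jump. It shows that $f\ge\underline f$ on an interval of length $2\sqrt{\underline\rho}\,\kappa_m$, so that $\mathcal H(\kappa_m)\ge\mathcal Q(\kappa_m)^2\gtrsim\kappa_m^2$ uniformly over their model. There Theorem 1 needs only $\Delta\kappa^2\gtrsim d_0L$. With polynomially small failure probability its error is $O(L/\kappa^2)$, which is smaller than (1.2) by the factor $Md_0^2$. Both methods use $O(n^2)$ penalized fits, although ours involve more quantile levels.

Compared with [26], we need no tail condition on the noise, and our rate is faster whenever $\mathcal H(\kappa)/\kappa^2\to\infty$. With $1+\epsilon$ noise moments, the bounds in [5] scale as the power $-(1+\epsilon)/\epsilon$ of the jump, whereas ours is never worse than $-2$. However, [26] allows temporal dependence, and [5] allows heavy-tailed designs and dense coefficients in nearly linear time. We do not cover those settings.

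Adaptation to irregular noise has been studied for location estimation and for regression without change points [6, 7, 13, 25]. In particular, Wang and Gao [25] describe the Hellinger modulus of symmetric log-concave laws through dyadic quantile gaps. Lemma 1 is a statement of that kind for a class that includes asymmetric and heavy-tailed laws.

Several other ingredients are borrowed. Weighted CQR and the rank Lasso appear in [3] and [24]. Selecting the shortest significant window follows [1, 20], and locating changes with a learned classifier follows [18]. Ritov [22] studied efficient estimation of a change between unknown distributions. The proof of Theorem 2(b) uses the sparse prior and truncated second moment method, as in [11].

## 5. Summary

The accuracy of RSA in Model (1.1) is governed by the profile $\mathcal H$, for every noise law. Under the Csörgő–Révész condition, knowing the law would not improve the localization rate. Under Assumption 3, LRA also recovers the oracle likelihood. We claim no optimality for other laws, such as those with interior atoms or spikes. The constants have not been optimized, and we report no numerical study.

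## Appendix A. Useful lemmas

For coefficient vectors $\beta_1,\beta_2$, let $P_1,P_2$ be the corresponding laws of $Z$. Put
$$\bar P=\tfrac12(P_1+P_2),\quad \|\phi\|^2=\bar P\phi^2,\quad \mu(\phi)=P_2\phi-P_1\phi,\quad \Lambda(\phi)=\mu(\phi)-\|\phi\|^2.$$
The next three lemmas hold for every $F$.

**Lemma 3** (A monotone score function). *Let $\kappa>0$, $H=\mathcal H(\kappa)$, and let $A\ge1$ be an integer. There is a nondecreasing $\psi:\mathbb R\to[-3,3]$ such that, with $\bar\psi(s)=\mathbb E\psi(\varepsilon+s)$ and constants depending only on $A$:*

*(a) $|\bar\psi(s)-\bar\psi(s')|\ge cH|s-s'|/\kappa$ whenever $|s|,|s'|\le A\kappa$;*

*(b) $|\bar\psi(s)-\bar\psi(s')|\le CH(w/\kappa+w^2/\kappa^2)$ whenever $|s|,|s'|\le w$;*

*(c) $\mathbb E\psi(\varepsilon+s)^2\le CH(1+s^2/\kappa^2)$ for all $s$.*

**Lemma 4** (A separating contrast). *Under Assumption 2 there are constants $\epsilon_0,c_1>0$ with the following property. If $\kappa=\|\beta_2-\beta_1\|_2>0$ and $\|b_j-\beta_j\|_2\le\epsilon_0\kappa$ for $j=1,2$, then some $\phi\in\Phi(b_1,b_2)$ satisfies $\mu(\phi)-2\|\phi\|^2\ge c_1\mathcal H(\kappa)$.*

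A *piece* is a function $\chi:\mathbb R\to[0,1]$ that is monotone on an interval and zero outside it.

**Lemma 5** (Uniform deviation). *Fix a real function $R(z)$ and functions $s_1(z),\dots,s_D(z)$ with values in $\{-1,0,1\}$. Consider all sums $\phi=\sum_{l\le D}\pm s_l\chi_l(R)$, where the $\chi_l$ are pieces and the terms have disjoint supports. Let $I_1,I_2$ be homogeneous blocks of size $N$ with laws $P_1,P_2$. With probability at least $1-4D(n\vee p)^{-8}$, all such $\phi$ and all $\epsilon\in(0,1]$ satisfy*
$$|\widehat\Lambda(\phi)-\Lambda(\phi)|+|\widehat c(\phi)-\bar P\phi|\le\epsilon\|\phi\|^2+\frac{C_1DL}{\epsilon N},\tag{A.1}$$
*where $C_1$ is absolute.*

Conditionally on fold 1, Lemma 5 applies to each fitted class $\Phi$ with $D=2$, and to each fitted class $\Phi_K$ with $D=2K(2K^2+1)$.

## Appendix B. Proofs of the main results

### B.1. Proof of Theorem 1

**Step 1: the event.** Let $N_m^*$ be the largest power of two not exceeding $\Delta_m/60$. Since $\mathcal H\le1$, we have $N_m^*\ge4$ for large $C_{snr}$. By (2.1) and (4.2), Lemma 2 applies with $r=\epsilon_0\kappa_m$ to every $N\ge N_m^*$. Take $C_\gamma\ge128C_1$. Let $\mathcal E$ be the event on which both of the following hold.

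- For every $m$ and every homogeneous block of size $N\ge N_m^*$, the score from Lemma 2 gives error at most $\epsilon_0\kappa_m$.
- For every pair of disjoint homogeneous blocks of equal size $N$, every score and every contrast in the fitted class,
$$|\widehat\Lambda(\phi)-\Lambda(\phi)|+|\widehat c(\phi)-\bar P\phi|\le\tfrac18(\|\phi\|^2+\gamma/N).\tag{B.1}$$

These involve at most $n^3$ applications of Lemma 2 and $n^4$ applications of Lemma 5. Hence $\mathbb P(\mathcal E^c)\le14(n\vee p)^{-4}$. The event depends only on folds 1 and 2, and we work on it from now on.

On a homogeneous window $\mu=0$, so (B.1) gives $\widehat\Lambda\le\gamma/(8N)$. Such a window is not flagged.

Now take blocks of size $N\ge N_m^*$ in the segments just before and just after $\eta_m$. By Lemma 4, (B.1) and (4.2), their fitted contrast satisfies
$$\widehat\Lambda(\widehat\phi)\ge c_1\mathcal H(\kappa_m)-\frac{\gamma}{8N}\ge\max\Big\{\frac{c_1}2\mathcal H(\kappa_m),\ \frac\gamma N\Big\}.\tag{B.2}$$

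**Step 2: the number of change points.** By (B.2), the window $(\eta_m-3N_m^*,\eta_m+3N_m^*]$ is flagged. Some selected window of length at most $6N_m^*\le\Delta_m/10$ therefore meets it. That window is not homogeneous and lies within $9N_m^*$ of $\eta_m$. So it contains $\eta_m$ and $\eta_m+1$, and no other change point.

The selected windows are disjoint, and each contains a change point. Hence $\widehat M=M$, $s_m<\eta_m<e_m$ and $e_m-s_m\le\Delta_m/10$. It follows that
$$0.8\Delta_m\le\widehat\Delta_m\le\Delta_m,\qquad 0.08\Delta_m\le\widehat N_m\le0.2\Delta_m.\tag{B.3}$$
The blocks in step 3 of RSA lie in the two segments adjacent to $\eta_m$, so (B.2) applies to $\phi=\widehat\phi_m$.

**Step 3: localization.** Write $\mu=\mu(\phi)$. From (B.1) and (B.2),
$$\mu\ge\tfrac78\{\|\phi\|^2+\widehat\Lambda(\phi)\}\ge c\mathcal H(\kappa_m),\qquad |\widehat c(\phi)-\bar P\phi|\le\mu/7.$$
Condition on folds 1 and 2. For $i$ in fold 0 with $\eta_m<i\le e_m$, the variables $\xi_i=\phi(Z_i)-\widehat c(\phi)$ are i.i.d. Their mean is at least $\mu/2-\mu/7\ge\mu/3$, and their variance is at most $2\|\phi\|^2\le3\mu$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
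$$\mathbb Ee^{-\xi_i/18}\le\exp(-\mu/54+3\mu/324)=e^{-\mu/108}.$$

If $\widehat\eta_m\ge\eta_m+u$, then some initial sum of at least $\lfloor u/3\rfloor$ of these variables is nonpositive. By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{-\mu\lfloor u/3\rfloor/108}$. The left side is symmetric. Since $\mu\le2$, the two bounds sum to at most $3e^{-\mu u/324}$, which proves (4.3). ∎

### B.2. Proof of Theorem 2

Lemma 1 and (2.1) imply that, for any random variable $W$,
$$\mathbb EW^2\le Ct^2\quad\Longrightarrow\quad \mathbb Eh^2(|W|)\le C'\mathcal H(t).\tag{B.4}$$
Let $\xi,\xi'$ be independent standard normal variables, independent of $\varepsilon$.

**Part (a).** Let the coefficient change from $0$ to $(\kappa,0,\dots,0)^\top$, at time $\Delta$ or at time $\Delta+2u$. The Hellinger affinity of the two laws is
$$\{1-\tfrac12\mathbb Eh^2(\kappa|\xi|)\}^{2u}\ge e^{-Cu\mathcal H(\kappa)}.$$
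The two success events are disjoint. By Le Cam's inequality, one of the error probabilities is at least a quarter of the squared affinity.

**Part (b), Step 1: an information bound.** Let $f_\kappa$ be the density of $\varepsilon+\kappa\xi$, and put $r=f(\varepsilon)/f_\kappa(\varepsilon+\kappa\xi)$. We claim that
$$\iota:=\mathbb E\log r\le C\mathcal H(\kappa).\tag{B.5}$$
We may assume $\mathcal H(\kappa)<1/4$, which forces $\kappa\le\sigma$. Let $g$ be the length of the band containing $\varepsilon$. By the definition of $G_\pm$, $\mathbb P(g\le s)\le2\mathcal H(s)$.

With $\varphi$ the normal density,
$$f_\kappa(\varepsilon+\kappa\xi)=\int f(\varepsilon+\kappa v)\varphi(\xi-v)\,dv.$$
By (C.1) below, $f(\varepsilon+\kappa v)\ge cf(\varepsilon)$ when $\kappa|v|\le c_0g$. Restricting the integral to $|v|\le\min(1,c_0g/\kappa)$ gives
$$\log r\le C+\xi^2+\log_+(\kappa/g).$$
If $\kappa(|\xi|+1)\le c_0g$, restricting it to $|v-\xi|\le1$ gives $r\le C_2$ for a constant $C_2\ge1$. By (2.1) and Lemma 1,
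$$\mathbb E[\log r;\,r>C_2]\le2\,\mathbb E\Big[(C+\xi^2)\,\mathcal H\Big(\frac{\kappa(|\xi|+1)}{c_0}\Big)\Big]+2\int_0^\kappa\mathcal H(s)\frac{ds}s\le C\mathcal H(\kappa).$$

Put $x=1-r^{-1/2}$. We have $\log r\le2x+Cx^2$ when $r\le C_2$, and $2x+Cx^2\ge0$ when $r>C_2$. Both $2\mathbb Ex$ and $\mathbb Ex^2$ are at most
$$\mathbb E\int\big\{\sqrt{f(y-\kappa\xi)}-\sqrt{f_\kappa(y)}\big\}^2dy\le\mathbb Eh^2(\kappa|\xi-\xi'|)\le C\mathcal H(\kappa),$$
by convexity and (B.4). This proves (B.5).

**Step 2: a sparse segment is undetectable.** Let $\beta=\kappa d_0^{-1/2}\mathbf 1_S$, where $S$ is a uniform $d_0$-subset of a fixed set of $\lfloor p/2\rfloor$ coordinates. Take $N\le2\Delta$ observations. Let $\mathbb P_0$ be the product law under which $X_i\sim N(0,I_p)$ and $Y_i\sim f_\kappa$ are independent. The likelihood ratio given $S$ is
$$R_S=\prod_{i\le N}\frac{f(Y_i-X_i^\top\beta)}{f_\kappa(Y_i)}.$$
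Put $A=100(N\iota+1)$ and $\widetilde R_S=R_S\mathbb I\{R_S\le e^A\}$. Since $\mathbb E_\beta(\log R_S)_+\le N\iota+1$, Markov's inequality gives $\mathbb E_0\widetilde R_S\ge0.99$.

We use Gaussian hypercontractivity [19]: if $V,V'$ are jointly normal standard vectors with cross-covariance $\rho I$ and $0\le\rho\le1$, then $\mathbb E[w(V)w(V')]\le\|w(V)\|_{L_{1+\rho}}^2$.

Given the responses, $\widetilde R_S$ is a function of the standard normal vector $(X_i^\top\beta/\kappa)_i$. This function does not depend on $S$, has mean at most 1, and is bounded by $e^A$. For an independent copy $S'$, taking $\rho=|S\cap S'|/d_0$ gives $\mathbb E_0\widetilde R_S\widetilde R_{S'}\le e^{2A\rho}$.

The hypergeometric moment generating function is dominated by the binomial one [9, Theorem 4]. Hence
$$\mathbb E_0(\mathbb E_S\widetilde R_S)^2\le\exp(3d_0^2e^{2A/d_0}/p)\le1.01.$$
The last step holds because $2A/d_0\le200+\frac12\log(p/d_0^2)$ for small $c$, by (B.5), and because $p/d_0^2$ is large. Therefore
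$$\mathbb E_0|\mathbb E_SR_S-1|\le0.01+\sqrt{0.03}<1/4,$$
so the mixture is within $1/8$ of $\mathbb P_0$ in total variation.

**Step 3: two priors.** Draw $\beta,\beta'$ independently as in Step 2, on disjoint sets of coordinates. For $j\in\{1,2\}$, use the coefficient $\beta$ on $(0,j\Delta]$, $\beta'$ on $(j\Delta,3\Delta]$, and $0$ afterwards. All these models belong to $\Theta$. By Step 2, each of the two mixtures is within $1/4$ of the same law, so they are within $1/2$ of each other. Their first change points differ by $\Delta$, which gives $\mathcal R(\Delta/2)\ge1/4$. ∎

### B.3. Proof of Theorem 3

Write $\eta=\eta_m$ and $\kappa=\kappa_m$, and let $\beta_1,\beta_2$ be the adjacent coefficients. We choose $\tau,T,\zeta,K,C_\alpha$ in that order. Since $n\ge C_\alpha$, the exceptional events in Steps 1 and 2 have total probability at most $\alpha/2$ once $C_\alpha$ is large.

**Step 1: fixed windows.** By Theorem 1, we may assume that $\mathcal E$ holds and $|\widehat\eta_m-\eta|\le\Delta_m/50$. By (B.3), $N$ then takes one of at most two values, and $|t_0-\eta|\le3N/4$. This leaves at most four nonrandom pairs $(N,t_0)$. We analyze each pair without conditioning on its selection, and take a union bound.

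For each pair, the training blocks lie in the two segments adjacent to $\eta$. They are independent of the central window $(t_0-N,t_0+N]$, which contains $(\eta-N/4,\eta+N/4]$.

**Step 2: learning the contrast.** Let $\phi^*(x,y)=\Psi(y-x^\top\beta_1,\,x^\top(\beta_2-\beta_1))$ and $\varrho=\|\phi^*\|^2\le1$. The densities of $P_1,P_2$ with respect to $\bar P$ are $\mathsf p_1=1-\phi^*$ and $\mathsf p_2=1+\phi^*$. Thus
$$\bar P\phi^*=0,\qquad\Lambda(\phi)=\varrho-\|\phi-\phi^*\|^2.$$
Lemma 4 then gives $\varrho\ge c_1\mathcal H(\kappa)$.

Take $K\ge\Gamma\vee4$. By Lemma 2 and (2.1), some score gives fits with $\|b_j-\beta_j\|_2\le\kappa/K$. The third moment bound yields
$$\mathbb E\{d(X)-X^\top(b_2-b_1)\}^2\le C\kappa^2/K.$$
So $x^\top b_1$ and $x^\top b_1+d(x)$ are within $C\kappa/\sqrt K$ in $L_2$ of $x^\top\beta_1$ and $x^\top\beta_2$, respectively.

For nonnegative numbers $u_1,u_2,v_1,v_2$,
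$$(u_1+u_2)\Big(\frac{u_2-u_1}{u_2+u_1}-\frac{v_2-v_1}{v_2+v_1}\Big)^2\le4\sum_{j=1}^2(\sqrt{u_j}-\sqrt{v_j})^2.$$
Indeed, let $\vartheta,\vartheta'$ be the polar angles of $(\sqrt{u_1},\sqrt{u_2})$ and $(\sqrt{v_1},\sqrt{v_2})$. The two ratios are $-\cos2\vartheta$ and $-\cos2\vartheta'$, which differ by at most $2|\sin(\vartheta-\vartheta')|$. The two vectors are at distance at least $\sqrt{u_1+u_2}\,|\sin(\vartheta-\vartheta')|$. The case of a zero vector is immediate.

By Assumption 3(ii), $\phi_1=\Psi(y-x^\top b_1,d(x))$ belongs to $\Phi_K(b_1,b_2)$. Integrating the last inequality and using (B.4) and Lemma 1 gives, for large $K$,
$$\|\phi_1-\phi^*\|^2\le C\mathcal H(\kappa/\sqrt K)\le CK^{-c}\varrho\le\zeta^2\varrho.$$

Apply (A.1) to every score with $\epsilon=\zeta^2$. Its last term is at most $\zeta^2\varrho$ for large $C_\alpha$. Since $\widehat\Lambda(\widehat\phi)\ge\widehat\Lambda(\phi_1)$,
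$$\|\widehat\phi-\phi^*\|^2\le3\zeta^2\varrho+\zeta^2(\|\widehat\phi\|^2+\|\phi_1\|^2).$$
Hence $\|\widehat\phi-\phi^*\|\le C\zeta\sqrt\varrho$. Then (A.1) gives $|\widehat c-\bar P\widehat\phi|\le C\zeta^2\varrho$, and so $|\widehat c|\le C\zeta\sqrt\varrho$. With absolute constants, we conclude that
$$\|\widetilde\phi-\phi^*\|\le C\zeta\sqrt\varrho,\qquad|\bar P\widetilde\phi|\le C\zeta^2\varrho,\qquad|\widetilde\phi|\le1-\zeta/3.\tag{B.6}$$

Condition on the training blocks. Put $\mathsf q_1=1-\widetilde\phi$, $\mathsf q_2=1+\widetilde\phi$, and
$$V_j=\pi_m^*(\eta+j)/\pi_m^*(\eta),\qquad\widehat V_j=\widehat\pi_m(\eta+j)/\widehat\pi_m(\eta),$$
with the value zero outside the respective ranges.

**Step 3: the tails.** By (B.6), $|\sqrt{\mathsf q_1/\mathsf q_2}-1|\le C|\widetilde\phi|/\sqrt\zeta$. For small $\zeta$, therefore,
$$\begin{aligned}P_2\sqrt{\mathsf q_1/\mathsf q_2}&=\bar P\sqrt{1-\widetilde\phi^2}+\bar P\big[(\phi^*-\widetilde\phi)(\sqrt{\mathsf q_1/\mathsf q_2}-1)\big]-\bar P\widetilde\phi\\&\le1-\|\widetilde\phi\|^2/2+C\sqrt\zeta\,\varrho\le1-\varrho/4.\end{aligned}$$
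Also $P_2\sqrt{\mathsf p_1/\mathsf p_2}=\bar P\sqrt{1-\phi^{*2}}\in[1-\varrho,1-\varrho/2]$. The same bounds hold with the indices 1 and 2 exchanged. By the supermartingale maximal inequality, with probability at least $1-4\tau$,
$$\max(V_j,\widehat V_j)\le\tau^{-2}e^{-\varrho|j|/2}\quad\text{for all }j.\tag{B.7}$$

**Step 4: the center.** Let $T\ge1$ and $w=\lceil T/\varrho\rceil$. For large $C_\alpha$ we have $w\le N/4$.

For $0\le j\le\tau/\varrho$, we have $\mathbb EV_j\le1$ and $\mathbb E\sqrt{V_j}\ge1-\tau$. Hence $\mathbb E(1-\sqrt{V_j})^2\le2\tau$ and $\mathbb P(V_j<1/4)\le8\tau$. With probability at least $1-16\tau$, at least half of these $V_j$ are at least $1/4$, and then
$$\sum_jV_j\ge\tau/(8\varrho).\tag{B.8}$$

For $|j|\le w$, let $\mathsf p^{(j)}$ be the product density of the observations in $(\eta-w,\eta+w]$ with the change at $\eta+j$. Define $\mathsf q^{(j)}$ in the same way from $\mathsf q_1,\mathsf q_2$. By (B.6), both $\bar P(\sqrt{\mathsf p_l}-\sqrt{\mathsf q_l})^2$ and $|\bar P\mathsf q_l-1|$ are at most $C\zeta\varrho$. For $T\zeta$ small, this gives
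$$\int\big(\sqrt{\mathsf p^{(j)}}-\sqrt{\mathsf q^{(j)}}\big)^2\le1+(1+C\zeta\varrho)^{2w}-2(1-C\zeta\varrho)^{2w}\le CT\zeta.$$
By Cauchy–Schwarz, $\int|\mathsf p^{(j)}-\mathsf q^{(j)}|\le C\sqrt{T\zeta}$.

Put $\omega=\mathsf q^{(0)}/\mathsf p^{(0)}$, so that $V_j-\omega\widehat V_j=(\mathsf p^{(j)}-\mathsf q^{(j)})/\mathsf p^{(0)}$. Then
$$\mathbb E\omega\le C,\qquad\mathbb E\sum_{|j|\le w}|V_j-\omega\widehat V_j|\le CT^{3/2}\sqrt\zeta/\varrho.$$
Apply Markov's inequality to both quantities and combine with (B.7) and (B.8). With probability at least $1-22\tau$,
$$\|\widehat\pi_m-\pi_m^*\|_{TV}\le\frac{\sum_j|V_j-\omega\widehat V_j|}{\sum_jV_j}\le C\big(\tau^{-2}T^{3/2}\sqrt\zeta+\tau^{-4}e^{-T/2}\big).$$
Take $\tau=\alpha/200$, then $T$ large, then $\zeta$ small. The bound is at most $\alpha$, and the four pairs contribute failure probability at most $88\tau<\alpha/2$. ∎

## Appendix C. Proofs of the useful lemmas

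In the proofs of Lemmas 2 and 3 we write $\varepsilon=F^{-1}(U)$ with $U$ uniform, and use only that $F^{-1}$ is nondecreasing. Replacing $(X,Y)$ by $(-X,-Y)$ and $F^{-1}(u)$ by $-F^{-1}(1-u)$ exchanges $G_+$ and $G_-$ and reflects the scores. So only the cases $\mathcal H=\mathcal Q^2$ and $\mathcal H=G_-$ need proof.

We also use the following consequence of $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$:
$$\sum_{k,l}x_kx_l2^{-\max(k,l)}\le6\sum_k2^{-k}x_k^2.\tag{C.0}$$

### C.1. Proof of Lemma 1

By Assumption 3(i), the derivative of $\log f(F^{-1}(u))$ is at most $2\Gamma/\min(u,1-u)$ in absolute value. So $f$ varies by a bounded factor on each band. On a band of mass $2^{-k}$ and length $g$, this gives $f\asymp2^{-k}/g$ and $|(\log f)'|\le C/g$.

Adjacent bands share an endpoint, so their lengths are comparable. In particular, $g_2^\pm\asymp\sigma$. If $g(x)$ is the length of the band containing $x$, there is therefore $c_0\in(0,1]$ such that
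$$|\log f(x+s)-\log f(x)|\le C|s|/g(x)\qquad\text{for }|s|\le c_0g(x).\tag{C.1}$$

Put $G(t)=G_-(t)+G_+(t)=\mathbb E\min\{1,t/g(\varepsilon)\}^2$. Summing the density bound over the bands gives $\mathcal Q(t)\le C\,\mathbb E\min\{1,t/g(\varepsilon)\}\le C\sqrt{G(t)}$. Hence $\mathcal H\asymp G$. By (C.1),
$$h^2(t)=\sum_\pm\mathbb E\big(1-\sqrt{f(\varepsilon\pm t)/f(\varepsilon)}\big)_+^2\le CG(t).$$
For the reverse bound, take $\psi$ from Lemma 3 with $\kappa=t$ and $A=1$. By Cauchy–Schwarz,
$$c\mathcal H(t)\le\bar\psi(t)-\bar\psi(0)\le h(t)\{2\mathbb E\psi(\varepsilon)^2+2\mathbb E\psi(\varepsilon+t)^2\}^{1/2}\le Ch(t)\sqrt{\mathcal H(t)}.$$

For the last claim, fix a tail. We have
$$G_\pm(\epsilon t)\le\epsilon\,G_\pm(t)+\sum_{k:\,g_k^\pm<\sqrt\epsilon\,t}2^{-k}.$$
If the sum is nonempty, let $k_0$ be the first index with $g^\pm_{k_0}\le t$. Then $2^{-k_0}\le G_\pm(t)$. Also $g^\pm_{k_0}\ge ct$, by comparability when $k_0>2$ and by $t\le\Gamma\sigma$ when $k_0=2$. Comparability then forces every index in the sum to satisfy $k\ge k_0+c\log(1/\epsilon)-C$. The sum is thus at most $C\epsilon^cG_\pm(t)$. ∎

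### C.2. Proof of Lemma 2

Put $t=\nu r/4$. By (2.1), $N\mathcal H(t)\ge C'd_0L$, with $C'$ as large as we wish. Relabel fold 1 of $I$ so that $U_1<\dots<U_N$. Given the noise, the $X_i$ remain i.i.d.

A *matching* $\mathcal P$ is a set of disjoint pairs $i<j$ with $\varepsilon_j-\varepsilon_i\le t$. Its *value* is $S=\sum_{\mathcal P}(a_j-a_i)$.

**Step 1: a matching of large value.** We find a nonrandom vector $a$ in the uncentered dictionary and a matching, depending only on the $U_i$, such that
$$S\ge c\|a\|_2\sqrt{N\mathcal H(t)}\tag{C.2}$$
with probability at least $1-2(n\vee p)^{-7}$. Centering and normalizing $a$ preserve (C.2).

*Case $\mathcal H(t)=q^2$, where $q=\mathcal Q(t)$.* The map $F^{-1}$ sends some interval $(u_0,u_0+q)$ into an interval of length $t$. By Hoeffding's inequality, with probability at least $1-2e^{-Nq^2/32}$, all ranks $i$ with $u_0+q/8<i/N\le u_0+7q/8$ have $U_i\in(u_0,u_0+q)$. Take the step at $j=\lfloor N(u_0+q/2)\rfloor$ and the pairs $(j+1-l,\,j+l)$ for $1\le l\le Nq/4$. Then $S\ge Nq/8$ and $\|a\|_2\le\sqrt N$.

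*Case $\mathcal H(t)=G_-(t)$.* Put $\theta_k=t/(t\vee g_k^-)$ and
$$\mathcal K=\{k\ge2:\ N_k\ge512L,\ N_k\theta_k\ge8\}.$$
The other levels contribute at most $1024L+128$ to $NG_-(t)=\sum_kN_k\theta_k^2$. So the vector $z_k=2^{-k/2}\theta_k\mathbb I\{k\in\mathcal K\}$ satisfies $\|z\|_2^2\ge\mathcal H(t)/2$.

Use (2.3) with $n_k=\lfloor Jz_k^2/(4\|z\|_2^2)\rfloor$. The $k$-th ramp in (2.3) is supported on $i<2N_k$, so (C.0) gives
$$\|a\|_2^2\le12N\sum_{k=2}^J(1+n_k)\le15NJ.$$

Fix $k\in\mathcal K$. By Chernoff's bounds, except with probability $2e^{-N_k/64}\le2(n\vee p)^{-8}$, all $N_k/2$ ranks in $(5N_k/4,7N_k/4]$ have $\varepsilon_i\in B_k^-$. Split these ranks into at most $2/\theta_k$ consecutive runs, each with noise range at most $t$.

In a run of length $l$, pair the ranks from the outside inwards. The rank differences sum to $\lfloor l^2/4\rfloor\ge(l^2-l)/4$. By Cauchy–Schwarz, their total over all runs is at least
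$$N_k^2\theta_k/32-N_k/8\ge N_k^2\theta_k/64.$$
On these ranks $a$ has slope $\sqrt{2^k(1+n_k)}/N_k$. Different levels use disjoint ranks, so
$$S\ge\frac N{64}\sum_k\sqrt{1+n_k}\,z_k\ge\frac{N\sqrt J\,\|z\|_2}{128}.$$
This proves (C.2).

**Step 2: growth of the loss.** Condition on noise values satisfying (C.2), and center and normalize $a$. By the rearrangement inequality, $\mathcal L_a$ is the maximum over all assignments of the $a_i$ to the residuals. Start from the identity assignment and swap each matched pair whenever this increases the sum. This gives
$$\mathcal L_a(\beta+u)-\mathcal L_a(\beta)\ge-\Big(\sum_ia_iX_i\Big)^{\!\top}u+T(u),$$
where
$$T(u)=\sum_{\mathcal P}(a_j-a_i)\{(X_j-X_i)^\top u-t\}_+\ge0.$$
By symmetry, Jensen's inequality and (4.1), $\mathbb ET(u)\ge S(\nu\|u\|_2/2-t)$.

The sub-Gaussian bound gives $\|\sum_ia_iX_i\|_\infty\le\lambda/2$, except with probability $2(n\vee p)^{-7}$.

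Put $B=4\sqrt{d_0}\,r$ and $\Omega=\sup_{\|u\|_1\le B}|T(u)-\mathbb ET(u)|$. The map $x\mapsto(x-t)_+$ is a contraction vanishing at zero, and $\sum_{\mathcal P}(a_j-a_i)^2\le2$. Symmetrization and the contraction principle [15, Theorem 4.12] each cost a factor 2. With independent signs $e_{ij}$ and any $s>0$, they give
$$\mathbb Ee^{s\Omega}\le\mathbb E\exp\Big(4sB\Big\|\sum_{\mathcal P}e_{ij}(a_j-a_i)(X_j-X_i)\Big\|_\infty\Big)\le2p\,e^{32s^2B^2\mathfrak M^2}.$$
Thus $\Omega\le4\lambda B$, except with probability $2(n\vee p)^{-7}$.

**Step 3: conclusion.** Suppose that $\|\widehat\beta_{I,a}-\beta\|_2>r$. By convexity, there is $u$ with $\|u\|_2=r$ such that the penalized objective at $\beta+u$ is at most its value at $\beta$. With $\mathcal S$ the support of $\beta$, Step 2 yields
$$T(u)+\tfrac\lambda2\|u_{\mathcal S^c}\|_1\le\tfrac{3\lambda}2\|u_{\mathcal S}\|_1.$$
Hence $\|u\|_1\le B$ and $T(u)\le\frac32\lambda\sqrt{d_0}\,r$. But Step 2 also gives $T(u)\ge S\nu r/4-16\lambda\sqrt{d_0}\,r$. So $S\le70\lambda\sqrt{d_0}/\nu$, which contradicts (C.2) for large $C'$. ∎

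### C.3. Proof of Lemma 3

*Case $H=q^2$, where $q=\mathcal Q(\kappa)$.* Let $[x,x+\kappa]$ have probability $q$. Let $\psi$ rise linearly from $0$ to $q$ on $E=[x-A\kappa,x+(A+1)\kappa]$ and be constant on either side. For almost every $s$,
$$\bar\psi'(s)=\frac{q\,\mathbb P(\varepsilon+s\in E)}{(2A+1)\kappa}.$$
This probability is at most $(2A+1)q$ for all $s$, and at least $q$ for $|s|\le A\kappa$. Together with $\psi^2\le H$, this proves (a)–(c).

*Case $H=G_-(\kappa)$.* We first show that, for $k\ge2$ and $x>0$,
$$\pi:=\mathbb P\{\varepsilon\le F^{-1}(2^{1-k})+x\}\le2^{3-k}+4G_-(x).\tag{C.3}$$
Suppose $\pi>2^{3-k}$, and choose $j\ge2$ with $\pi/4\le2^{-j}<\pi/2$. Then $2^{-j}>2^{1-k}$ and $2^{1-j}<\pi$. So $B_j^-$ lies in $[F^{-1}(2^{1-k}),F^{-1}(2^{1-k})+x]$. Hence $G_-(x)\ge2^{-j}\ge\pi/4$, which proves (C.3).

Put $\theta_k=\kappa/(\kappa\vee g_k^-)$ and $\mathcal K=\{k\ge2:2^{-k}\ge H/4\}$. Then
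$$\frac H2\le\sum_{\mathcal K}2^{-k}\theta_k^2\le H,\qquad\sum_{\mathcal K}\theta_k\le\Big(H\sum_{\mathcal K}2^k\Big)^{1/2}\le\sqrt8.\tag{C.4}$$
Enlarge $B_k^-$ by $A\kappa$ on each side. Let $\psi_k$ fall linearly from 1 to 0 across this interval and be constant on either side. Its absolute slope there lies between $\theta_k/\{(2A+1)\kappa\}$ and $\theta_k/\kappa$.

Take $\psi=-\sum_{\mathcal K}\theta_k\psi_k$, so that $|\psi|\le3$. By (C.3) and (2.1), for $k\in\mathcal K$,
$$\mathbb P\{\psi_k(\varepsilon+s)>0\}\le C(2^{-k}+Hs^2/\kappa^2).\tag{C.5}$$

For (a), the event $\varepsilon\in B_k^-$ has probability at least $2^{-k}$. On it, both $\varepsilon+s$ and $\varepsilon+s'$ lie in the linear part of $\psi_k$. Sum the resulting lower bounds and use (C.4).

For (b), use
$$|\psi_k(\varepsilon+s)-\psi_k(\varepsilon+s')|\le\min(1,2w\theta_k/\kappa)\,\mathbb I\{\psi_k(\varepsilon-w)>0\},$$
followed by (C.5) and (C.4).

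For (c), (C.5) gives $\mathbb E[\psi_k(\varepsilon+s)\psi_l(\varepsilon+s)]\le C(2^{-\max(k,l)}+Hs^2/\kappa^2)$. Now apply (C.0) and (C.4). ∎

### C.4. Proof of Lemma 4

Take $\psi$ from Lemma 3 with $A=\lceil4\bar\rho/\nu\rceil$, and put $H=\mathcal H(\kappa)$. Let $\phi_0=\operatorname{sgn}\{x^\top(b_2-b_1)\}\psi(y-x^\top b_1)$. Define
$$D=X^\top(\beta_2-\beta_1),\qquad W_1=X^\top(b_1-\beta_1),\qquad W_2=X^\top(b_2-b_1)-D,$$
and $W=|W_1|+|W_2|$. Then $\mathbb EW^2\le9\bar\rho\epsilon_0^2\kappa^2$, and
$$\mu(\phi_0)=\mathbb E[\operatorname{sgn}(D+W_2)\,\Xi],\qquad\Xi=\bar\psi(D-W_1)-\bar\psi(-W_1).$$

Since $\bar\psi$ is nondecreasing, the integrand equals $|\Xi|$ unless $|D|\le|W_2|$. In that case both arguments of $\bar\psi$ are at most $W$ in absolute value. For $\epsilon_0\le1$, Lemma 3(b) therefore gives $\mu(\phi_0)\ge\mathbb E|\Xi|-C\epsilon_0H$.

By Lemma 3(a), (4.1) and Markov's inequality,
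$$\mathbb E|\Xi|\ge\frac{cH}\kappa\,\mathbb E\big[|D|;\,|D|+|W_1|\le A\kappa\big]\ge cH(\nu-2\bar\rho/A)\ge c\nu H/2.$$
For small $\epsilon_0$ we obtain $\mu(\phi_0)\ge cH$, while Lemma 3(c) gives $\|\phi_0\|^2\le CH$. The contrast $\phi=\tau\phi_0$, with a small constant $\tau\le1/3$, has the required property. ∎

### C.5. Proof of Lemma 5

Fix one function $s$ and an i.i.d. sample of size $N=2^J$ from a law $P$, with empirical law $\widehat P$. Consider the functions $g=s\chi(R)$ with $\chi$ a piece. For independent signs $e_i$, put
$$E(r)=\mathbb E\sup_{Pg^2\le r}\Big|\sum_ie_ig(Z_i)\Big|.$$

Condition on the sample. Drop the points with $s=0$, absorb $s$ into the signs, and sort by $R$. Read from a suitable starting point in one of the two directions, the nonzero values of $\chi$ form a sequence $\chi_1\ge\chi_2\ge\cdots$. There are at most $2N$ choices of starting point and direction.

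For one such choice, let $W_k$ be the largest absolute partial sum of the signs in positions $2^k,\dots,2^{k+1}-1$. Abel summation and $\sum_k2^k\chi_{2^k}^2\le2\sum_i\chi_i^2$ give
$$\Big|\sum_ie_i\chi_i\Big|\le\sum_{k=0}^J\chi_{2^k}W_k\le\Big(2\sum_i\chi_i^2\Big)^{1/2}\Big(\sum_{k=0}^J2^{-k}W_k^2\Big)^{1/2}.$$
The $W_k$ are independent, and $\mathbb P(2^{-k}W_k^2>x)\le2e^{-x/2}$. Hence $\mathbb E\exp(\frac14\sum_k2^{-k}W_k^2)\le3^{J+1}$. The maximum of $\sum_k2^{-k}W_k^2$ over the $2N$ choices thus has mean at most $CL$.

By symmetrization and contraction, $\mathbb E\sup_{Pg^2\le r}\sum_ig(Z_i)^2\le Nr+8E(r)$. Therefore $E(r)\le C\sqrt{L\{Nr+8E(r)\}}$, which implies $E(r)\le C(\sqrt{NrL}+L)$.

For functions bounded by 1, Talagrand's inequality [2] and symmetrization give, with probability at least $1-e^{-x}$,
$$N\sup_{Pg^2\le r}|(\widehat P-P)g|\le C\{E(r)+\sqrt{Nrx}+x\}.$$
Apply this with $x=9L$ and $r=1,\frac12,\dots,2^{-J}$. With probability at least $1-(n\vee p)^{-8}$, every $g$ satisfies
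$$|(\widehat P-P)g|\le C\sqrt{Pg^2\,L/N}+CL/N.$$

Use this bound for each $s_l$ and $|s_l|$ on both blocks. The square of a piece is a piece, and the terms of $\phi$ have disjoint supports. By Cauchy–Schwarz, for $j=1,2$,
$$|(\widehat P_j-P_j)\phi|+|(\widehat P_j-P_j)\phi^2|\le C\|\phi\|\sqrt{DL/N}+CDL/N.$$
The inequality $xy\le\epsilon x^2+y^2/(4\epsilon)$ now gives (A.1). ∎
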